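# A Short Proof of the Stability Theorem for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stability theorem of Meilă and Shortreed says that two clusterings are close in misclassification error if their normalized cuts are near the spectral lower bound, on the scale of the eigengap. The proofs we know of rely on a separate geometric theorem that compares two distances between partitions. We give a complete proof in about half a page, with the spectral theorem as its only prerequisite. The geometric argument is replaced by a plurality vote, and the factor $(\sqrt K+1)^2$ in the bound improves to $4$. A second short argument, based on Birkhoff's theorem, shows that the hypothesis involving the smallest cluster can be dropped.

**Keywords:** Spectral Clustering, Normalized Cut, Eigengap, Cluster Stability, Misclassification Error

## 1. Introduction

Minimizing the normalized cut of a graph is hard, but a lower bound on the minimum is available from the spectrum. Meilă and Shortreed (2006) showed that this bound can also certify a partition. If a clustering nearly attains it and the eigengap is large, then every clustering that does as well, including the optimal one, assigns most of the volume in the same way.

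This paper is about the proof of that result. The spectrum gives information about subspaces, whereas the conclusion calls for a one-to-one matching of cluster labels. Earlier work passes from one to the other through a local equivalence theorem for distances between partitions (Meilă, 2012). We construct the matching directly: each cluster of the second clustering takes the label, under the first, that carries most of its volume. One chain of inequalities bounds the volume that is outvoted. That volume is too small to contain a whole cluster, so every label is used exactly once.

Section 2 fixes notation, Section 3 describes the problem and earlier work, Section 4 states the results, and Section 5 compares the arguments. The proofs follow Section 5.

## 2. Normalized Cuts – Notation and Background

Let $S$ be a symmetric matrix with nonnegative entries, indexed by $V=\{1,\dots,n\}$, whose row sums $D_i$ are positive. Put $D=\operatorname{diag}(D_i)$ and $\operatorname{Vol}A=\sum_{i\in A}D_i$. We rescale $S$ so that $\operatorname{Vol}V=1$. All volumes, including the misclassification error, are thus fractions of the total.

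The transition matrix $D^{-1}S$ is similar to the symmetric matrix $L=D^{-1/2}SD^{-1/2}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be their eigenvalues, and let $u_1,\dots,u_n$ be corresponding orthonormal eigenvectors of $L$. We fix $1\le K<n$ for which the *eigengap* $\Delta_K=\lambda_K-\lambda_{K+1}$ is positive, and we write $U=\sum_{j\le K}u_ju_j^T$.

### 2.1 Projection View

A *$K$-way clustering* $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of $V$ into $K$ nonempty sets. With $p_k=\operatorname{Vol}C_k$, its *multiway normalized cut* and its *gap* are

$$
\mathit{MNCut}(\mathcal C)=\sum_{k=1}^K\frac1{p_k}\sum_{i\in C_k,\ j\notin C_k}S_{ij},
\qquad
\mathit{gap}(\mathcal C)=\mathit{MNCut}(\mathcal C)-K+\sum_{j\le K}\lambda_j .
$$

The vectors $y_k=D^{1/2}\mathbf 1_{C_k}/\sqrt{p_k}$ are orthonormal. Hence, with $Y=[y_1\ \cdots\ y_K]$, the matrix $X=YY^T$ is an orthogonal projection of rank $K$. The $k$-th term of $\mathit{MNCut}(\mathcal C)$ equals $1-y_k^TLy_k$, so

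$$
\mathit{gap}(\mathcal C)=\sum_{j\le K}\lambda_j-\operatorname{tr}LX. \tag{1}
$$

Expanding the square shows that any two orthogonal projections $A,B$ of rank $K$ satisfy

$$
\tfrac12\|A-B\|_F^2=K-\operatorname{tr}AB. \tag{2}
$$

### 2.2 Distances Between Clusterings

Let $\mathcal C'$ be another $K$-way clustering, with cluster volumes $q_l$ and matrices $Y',X'$. The table $w_{kl}=\operatorname{Vol}(C_k\cap C'_l)$ has row sums $p_k$ and column sums $q_l$. The *misclassification error* is

$$
d(\mathcal C,\mathcal C')=1-\max_\pi\sum_k w_{k\pi(k)},
$$

where $\pi$ ranges over the permutations of $\{1,\dots,K\}$.

The squared *$\chi^2$ distance* is $\rho=\frac12\|X-X'\|_F^2$. We have $\operatorname{tr}XX'=\|Y^TY'\|_F^2$ and $(Y^TY')_{kl}=w_{kl}/\sqrt{p_kq_l}$. Since $\sum_{k,l}w_{kl}/p_k=K$, identity (2) gives

$$
\rho=K-\sum_{k,l}\frac{w_{kl}^2}{p_kq_l}
=\sum_{k,l}\frac{w_{kl}}{p_k}\Big(1-\frac{w_{kl}}{q_l}\Big). \tag{3}
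$$

## 3. The Stability Problem

### 3.1 Problem Set-Up

We are given $\mathcal C$, and we know only that $\mathcal C$ and $\mathcal C'$ both have gap at most $\varepsilon$. The task is to bound $d(\mathcal C,\mathcal C')$ in terms of $\varepsilon/\Delta_K$ and

$$
p_{\min}=\min_kp_k,\qquad p_{\max}=\max_kp_k .
$$

The bound should not involve the volumes $q_l$, because in applications $\mathcal C'$ is the unknown optimum.

### 3.2 Previous Work

Meilă and Shortreed (2006), extending the conference paper of Meilă et al. (2005), solve this problem in two stages. Their Lemmas 6–8 use block decompositions and singular value estimates to show that $\rho\le(\sqrt K+1)^2\varepsilon/\Delta_K$. Their Theorem 5, quoted without proof, converts this into a bound on $d$. The conversion was published as Theorem 9 of Meilă (2012), whose proofs are geometric and rest on the concavity of the distances.

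The first stage can be shortened with known tools, and we claim no novelty for it. Bach and Jordan (2006) express $\rho$ as a distance between projections. Our Lemma 4, which we reprove, is Lemma 6 of Meilă and Shortreed in the form of the curvature lemma of Vu and Lei (2013, Lemma 4.2). The comparison of two clusterings through the optimum of a relaxation appears in Meilă and Zhang (2021, Section 3). That paper obtains certificates from general convex relaxations, and it again cites Meilă (2012) for the second stage. Wan and Meilă (2016) give related guarantees for graph clustering.

Our treatment of the second stage borrows two classical ideas. In Lemma 5 we use the fact that the error of a plurality vote is at most the Gini index, familiar from the comparison of the Bayes and nearest neighbor risks (Cover and Hart, 1967). In Lemma 7 we apply Birkhoff's theorem to the squared entries of an orthogonal matrix, as Hoffman and Wielandt (1953) did. We are not aware of an earlier use of either idea to prove the stability theorem.

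## 4. Clustering Stability

**Theorem 1** *Suppose that the $K$-way clusterings $\mathcal C$ and $\mathcal C'$ both have gap at most $\varepsilon$, and put $\eta=4\varepsilon/\Delta_K$. If $\eta\,p_{\max}<p_{\min}$, then $d(\mathcal C,\mathcal C')\le\eta\,p_{\max}$.*

This contains Theorem 1 and Corollary 2 of Meilă and Shortreed (2006), which we state together.

**Corollary 2** *Suppose that the $K$-way clusterings $\mathcal C$ and $\mathcal C'$ both have gap at most $\varepsilon$, and put $\delta=(\sqrt K+1)^2\varepsilon/\Delta_K$. If $\delta\le p_{\min}$, then $d(\mathcal C,\mathcal C')\le\delta\,p_{\max}$. When $\mathcal C'$ minimizes MNCut, one may take $\varepsilon=\mathit{gap}(\mathcal C)$.*

**Proof** For $K=1$ the distance is $0$. For $K\ge2$ we have $p_{\max}<1$ and $\eta\le\delta\le p_{\min}$, so Theorem 1 applies. A minimizer of *MNCut* also minimizes the gap, which gives the last statement. ∎

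Thus the original result holds with a weaker hypothesis and a constant independent of $K$. If we allow ourselves two more textbook theorems, we can remove the hypothesis on $p_{\min}$ and measure the loss of each cluster relative to its own volume.

**Theorem 3** *For any two $K$-way clusterings $\mathcal C,\mathcal C'$ there is a permutation $\pi$ such that*

$$
\sum_{k=1}^K\frac{\operatorname{Vol}(C_k\setminus C'_{\pi(k)})}{\operatorname{Vol}C_k}
\;\le\;\frac{2\,[\mathit{gap}(\mathcal C)+\mathit{gap}(\mathcal C')]}{\Delta_K}. \tag{4}
$$

*In particular, if both gaps are at most $\varepsilon$, then $d(\mathcal C,\mathcal C')\le4\varepsilon\,p_{\max}/\Delta_K$.*

Theorem 3 is a supplement. The proofs of Theorem 1 and Corollary 2 do not use it.

## 5. Discussion and conclusions

The shortest route to Corollary 2 that we can assemble from the literature consists of the curvature lemma, the triangle inequality, and the local equivalence theorem of Meilă (2012). The first two take a few lines, so the difficulty lies in the third. Lemma 5 replaces it with two termwise inequalities and the fact that a surjection of a finite set onto itself is a permutation. The proof of Theorem 1 therefore needs neither the geometry of the space of contingency tables nor the singular value estimates of the original. It also names the matching explicitly.

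The hypothesis of Lemma 5 is a strict inequality, and it has to be. On six points of equal volume, take

$$
\mathcal C=\{\{1,2\},\{3,4\},\{5,6\}\},\qquad \mathcal C'=\{\{1\},\{2\},\{3,4,5,6\}\}.
$$

Then $\rho=1$ and $\rho\,p_{\max}=p_{\min}=1/3$, but $d=1/2$. The endpoint allowed in Theorem 5 of Meilă and Shortreed (2006) should therefore be excluded. As Corollary 2 shows, their stability theorem is unaffected.

Theorem 3 shows that a very small cluster does not prevent a certificate for the partition as a whole. We have not determined the best constant in the bound on $d$.

## Proof of Theorem 1

The proof consists of two lemmas, joined by the triangle inequality.

**Lemma 4** *Every $K$-way clustering satisfies $\mathit{gap}(\mathcal C)\ge\Delta_K(K-\operatorname{tr}UX)=\frac12\Delta_K\|X-U\|_F^2$.*

**Proof** The numbers $t_j=u_j^TXu_j$ lie in $[0,1]$ and sum to $K$. Hence $\sum_{j>K}t_j=\sum_{j\le K}(1-t_j)=K-\operatorname{tr}UX$. By (1),

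$$
\mathit{gap}(\mathcal C)=\sum_{j\le K}\lambda_j(1-t_j)-\sum_{j>K}\lambda_jt_j
\;\ge\;(\lambda_K-\lambda_{K+1})(K-\operatorname{tr}UX).
$$

The equality in the statement follows from (2). ∎

**Lemma 5** *If $\rho\,p_{\max}<p_{\min}$, then $d(\mathcal C,\mathcal C')\le\rho\,p_{\max}$.*

**Proof** For each $l$, let $m_l=\max_kw_{kl}$, and let $\varphi(l)$ be an index $k$ that attains this maximum. Call a point of $C'_l$ *outvoted* if it lies outside $C_{\varphi(l)}$. The outvoted points have total volume

$$
\sum_l(q_l-m_l)
=\sum_{k,l}w_{kl}\Big(1-\frac{m_l}{q_l}\Big)
\le\sum_{k,l}w_{kl}\Big(1-\frac{w_{kl}}{q_l}\Big)
\le\rho\,p_{\max}.
$$

The last step holds because the terms of the final sum in (3) are nonnegative and $p_k\le p_{\max}$.

If some $k$ were not a value of $\varphi$, then all of $C_k$ would be outvoted. This is impossible, since $p_k\ge p_{\min}>\rho\,p_{\max}$. So $\varphi$ is a permutation, and the choice $\pi=\varphi^{-1}$ gives $d(\mathcal C,\mathcal C')\le\sum_l(q_l-m_l)\le\rho\,p_{\max}$. ∎

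By the triangle inequality and Lemma 4,

$$
\rho\le\tfrac12\big(\|X-U\|_F+\|X'-U\|_F\big)^2\le\tfrac12\Big(2\sqrt{2\varepsilon/\Delta_K}\Big)^2=\eta .
$$

Hence $\rho\,p_{\max}\le\eta\,p_{\max}<p_{\min}$, and Lemma 5 gives $d(\mathcal C,\mathcal C')\le\eta\,p_{\max}$. ∎

## Proof of Theorem 3

We use two classical facts.

- (Fan, 1949) If $M$ is symmetric and $Q$ is an orthogonal projection of rank $K$, then $\operatorname{tr}QM$ is at most the sum of the $K$ largest eigenvalues of $M$.
- (Birkhoff, 1946) A square matrix with nonnegative entries whose rows and columns all sum to $1$ is a convex combination of permutation matrices.

Let $G=Y^TY'$ have singular value decomposition $G=A\operatorname{diag}(\sigma_1,\dots,\sigma_K)B^T$, and put $s=\sum_k\sigma_k$. We bound $K-s$ from above and from below.

**Lemma 6** $\ \Delta_K(K-s)\le\mathit{gap}(\mathcal C)+\mathit{gap}(\mathcal C')$.

**Proof** Let $W=[Y\ \ Y']$. The matrix $X+X'=WW^T$ has the same nonzero eigenvalues, with multiplicities, as

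$$
W^TW=\begin{bmatrix}I&G\\G^T&I\end{bmatrix}.
$$

The latter has eigenvalues $1\pm\sigma_k$, with eigenvectors $(a_k,\pm b_k)$ formed from the columns of $A$ and $B$. So the $K$ largest eigenvalues of $X+X'$ are the numbers $1+\sigma_k$, and Fan's inequality gives $\operatorname{tr}U(X+X')\le K+s$. Now add the inequalities of Lemma 4 for $\mathcal C$ and $\mathcal C'$. ∎

**Lemma 7** *Some permutation $\pi$ satisfies $\sum_k\big(1-w_{k\pi(k)}/p_k\big)\le2(K-s)$.*

**Proof** The matrix $O=AB^T$ is orthogonal, and $s=\operatorname{tr}O^TG$. Applying $2xy\le x^2+y^2$ with $x=O_{kl}\sqrt{w_{kl}/p_k}$ and $y=\sqrt{w_{kl}/q_l}$, we get

$$
2s=\sum_{k,l}\frac{2\,O_{kl}\,w_{kl}}{\sqrt{p_kq_l}}
\le\sum_{k,l}O_{kl}^2\frac{w_{kl}}{p_k}+\sum_{k,l}\frac{w_{kl}}{q_l}.
$$

The second sum on the right equals $K$. The rows and columns of $[O_{kl}^2]$ sum to $1$, so by Birkhoff's theorem the first sum is at most $\sum_kw_{k\pi(k)}/p_k$ for some permutation $\pi$. Rearranging proves the claim. ∎

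Since $\operatorname{Vol}(C_k\setminus C'_{\pi(k)})=p_k-w_{k\pi(k)}$, Lemmas 6 and 7 give (4). Finally, $d(\mathcal C,\mathcal C')\le\sum_k(p_k-w_{k\pi(k)})$, which is at most $p_{\max}$ times the left side of (4). ∎
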